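# A Short Proof of the Sample Complexity of Stochastic Primal-Dual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wang (2016) proved that their Stochastic Primal-Dual (SPD) methods learn an absolute-$\epsilon$-optimal policy of a Markov decision process (MDP), with probability $1-\delta$, from $\mathcal O\big(\frac{|\mathcal S|^4|\mathcal A|^2\sigma^2}{(1-\gamma)^6\epsilon^2}\ln\frac1\delta\big)$ samples in the discounted case and $\mathcal O\big(\frac{|\mathcal S|^4|\mathcal A|^2H^6\sigma^2}{\epsilon^2}\ln\frac1\delta\big)$ samples in the finite-horizon case. We give one short proof of both bounds, for the same algorithms and stepsizes. The idea is to pair each sampled gradient with the iterate that it produces. These pairings are bounded and their sum telescopes on every sample path, so a single application of the Azuma–Hoeffding inequality suffices.

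## 1. Introduction

The optimal value and an optimal policy of an MDP form a saddle point of a bilinear Lagrangian. The SPD methods of Chen and Wang (2016) approach this point by projected gradient steps, each computed from one sampled transition. Their convergence in expectation is routine. The high-probability bound is harder, because a sampled gradient can be much larger than its root mean square. The original proof builds a martingale from squared distances to the saddle point, estimates its variance and its increments, and applies Bernstein's inequality. It does this separately for each model.

In this paper we apply concentration to a different quantity. If the gradient $g^k$ moves the iterate from $z^k$ to $z^{k+1}$, and $z^*$ is the saddle point, we consider
$$Y_k=\langle g^k,\ z^{k+1}-z^*\rangle .$$
The squared norm of $g^k$ then appears only under a conditional expectation, and its fluctuations never have to be controlled. Our contributions are as follows.

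1. We prove a short high-probability lemma for projected stochastic iterations. It uses one martingale with bounded differences and needs no estimate of that martingale's variance.
2. We show that both SPD algorithms satisfy the hypotheses of the lemma by the same calculation. This gives the sample complexity theorems of Chen and Wang (their Theorems 4 and 7) and their duality gap theorems (Theorems 3 and 6). The constants are explicit, $\epsilon>0$ is arbitrary, and the optimal policy need not be unique.
3. Their exact recovery theorems (Theorems 5 and 8) also follow, with $|\mathcal A|^2$ in place of $|\mathcal A|^4$.

**Paper Organization.** Section 2 fixes the models and discusses earlier work. Section 3 constructs the saddle point, and Section 4 recalls the algorithms. The results are stated in Section 5 and proved in Section 6.

**Notations.** We write $n=|\mathcal S|$, $m=|\mathcal A|$ and $[H]=\{0,\dots,H-1\}$. Unit coordinate vectors are written $\mathbf e_i$, and $\Pi_Z$ is the nearest-point projection onto a closed convex set $Z$.

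## 2. Background

### 2.1 Discounted and Finite-Horizon Markov Decision Processes

Taking action $a\in\mathcal A$ in state $i\in\mathcal S$ leads to state $j$ with probability $P_a(i,j)$ and yields a random reward $\hat r\in[0,\sigma]$. The mean reward given $(i,a)$ is $r_a(i)$. To treat the two models together, we use augmented states $x=(h,i)\in[H]\times\mathcal S$ and call $h$ the *layer*.

- **Case I (discounted).** Here $\gamma\in(0,1)$ and $H=1$. The single layer is its own successor and predecessor: $h^+=h^-=h$.
- **Case II (finite horizon).** Here $\gamma=1$ and $H$ is the horizon. We set $h^\pm=h\pm1$, and vectors with layer index $-1$ or $H$ are zero.

For $v=(v_h)_{h\in[H]}$ with $v_h\in\mathbb R^n$, define the matrix $Q_a$ by $(Q_av)_h=\gamma P_av_{h^+}$, and put $r_a(h,i)=r_a(i)$. A randomized policy $\pi$ chooses $a$ at $x$ with probability $\pi_a(x)$. Averaging row $x$ of $Q_a$ and of $r_a$ with these probabilities gives $Q_\pi$ and $r_\pi$. The value of $\pi$ is
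$$v^\pi=N_\pi r_\pi,\qquad N_\pi=\sum_{t\ge0}Q_\pi^t=(I-Q_\pi)^{-1}.$$

We use the basic theorem of dynamic programming (Puterman, 2014): the optimal value $v^*$ satisfies $v^*=\max_a(r_a+Q_av^*)$ componentwise, and $v^*=v^{\pi^*}$ for some deterministic policy $\pi^*$. In particular,
$$d_a:=v^*-Q_av^*-r_a\ge0 .$$
A policy $\pi$ is *absolute-$\epsilon$-optimal* if $\|v^*-v^\pi\|_\infty\le\epsilon$, the maximum being over all states and layers.

### 2.2 Related Works

The closest work is Chen and Wang (2016). The algorithms, the rates, and the plan of bounding a duality gap and converting it to a policy error are theirs. Lee and He (2018) extended this approach to an off-policy variant.

Later papers obtain better rates with different algorithms. Wang (2017) and Jin and Sidford (2020) use exponentiated dual updates and reach high probability through repeated runs. Cheng et al. (2020) reduce the problem to online learning. In their analysis of mirror descent, the gradient noise and the squared gradient norms are concentrated separately. General high-probability bounds for stochastic saddle point methods, such as those of Nemirovski et al. (2009) and Lei et al. (2021), assume bounded or light-tailed gradient norms. Section 5.2 explains why a worst-case norm bound is too weak here.

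The deterministic part of our lemma is standard. The telescoping argument is that of Zinkevich (2003). Splitting regret into a one-step look-ahead term and a stability term is familiar from the "be the leader" argument of Kalai and Vempala (2005) and the forward regret of Saha, Jain and Tewari (2012). Our addition is to apply concentration to the look-ahead term itself, so that stability is needed only in conditional expectation. We are not aware of an earlier analysis of SPD that does this.

## 3. Value-Policy Duality

The SPD methods use the following weights, bounds and stepsize factors.

| | Case I | Case II |
|---|---|---|
| weight $\xi_h$ | $\sigma/\sqrt n$ | $\frac1H$ for $h=0$; $\frac1{(H-h)(H-h+1)}$ for $h\ge1$ |
| value bound $R_h$ | $\sigma/(1-\gamma)$ | $(H-h)\sigma$ |
| dual mass $M_h$ | $\sqrt n\,\sigma/(1-\gamma)$ | $n/(H-h)$ |
| primal factor $\alpha_h$ | $\sqrt n$ | $m(H-h)^2\sigma$ |
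| dual factor $\beta_h$ | $\sqrt n$ | $n/((H-h)^2\sigma)$ |
| $K:=R_hM_h$ | $\sqrt n\,\sigma^2/(1-\gamma)^2$ | $n\sigma$ |

Let $\xi$ be the vector with entries $\xi(h,i)=\xi_h$. A dual vector $\lambda$ has entries $\lambda_a(h,i)=\lambda_{h,a}(i)$, and $\lambda_h\in\mathbb R^{mn}$ is its block in layer $h$. The feasible set $Z$ consists of the pairs $(v,\lambda)$ such that, for every $h$,
$$v_h\in\mathcal V_h:=[0,R_h]^n,\qquad \lambda_h\in\Lambda_h:=\Big\{\lambda_h\ge0:\ \|\lambda_h\|_1=M_h,\ \ \sum_a\lambda_{h,a}(i)\ge\xi_h\ \text{ for all } i\Big\}.$$
The Lagrangian and the duality gap are
$$L(v,\lambda)=\xi^\top v+\sum_a\lambda_a^\top(r_a+Q_av-v),\qquad G(\lambda)=\sum_a\lambda_a^\top d_a .$$
We need only the following classical fact about them (compare Puterman, 2014, Section 6.9).

**Theorem 1 (Value-Policy Duality).** *There is a $\lambda^*$ with $(v^*,\lambda^*)\in Z$ such that $L(v,\lambda^*)-L(v^*,\lambda)=G(\lambda)$ for all $v,\lambda$.*

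*Proof.* Let $\mu=N_{\pi^*}^\top\xi\ge\xi$ and $\lambda_a^*(x)=\mu(x)\pi_a^*(x)$. The mass of $\mu$ in layer $h$ is $n\xi_0\sum_{t\ge0}\gamma^t$ in Case I and $n\sum_{\tau\le h}\xi_\tau$ in Case II. Both equal $M_h$. Since rewards lie in $[0,\sigma]$, we also have $v_h^*\in\mathcal V_h$. Thus $(v^*,\lambda^*)\in Z$. Finally,
$$L(v,\lambda^*)=\xi^\top v+\xi^\top N_{\pi^*}\big(r_{\pi^*}-(I-Q_{\pi^*})v\big)=\xi^\top v^*,$$
while $L(v^*,\lambda)=\xi^\top v^*-G(\lambda)$ by definition. ∎

## 4. The Stochastic Primal-Dual Methods

**Algorithm (SPD).** Start from any $(v^0,\lambda^0)$. For $k=0,1,\dots,T-1$:

1. Draw $(i,a)$ uniformly from $\mathcal S\times\mathcal A$, and draw a next state $j$ and a reward $\hat r$ for this pair, independently of the past. This sample defines the function
$$\ell_k(v,\lambda)=\sum_{h\in[H]}\Big[\frac{\xi_h}{m}v_h(i)+\lambda_{h,a}(i)\big(\hat r+\gamma v_{h^+}(j)-v_h(i)\big)\Big].\tag{1}$$
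2. For every $h$, with gradients evaluated at $(v^k,\lambda^k)$, set
$$v_h^{k+1}=\Pi_{\mathcal V_h}\Big(v_h^k-\frac{\alpha_h\nabla_{v_h}\ell_k}{\sqrt{k+1}}\Big),\qquad \lambda_h^{k+1}=\Pi_{\Lambda_h}\Big(\lambda_h^k+\frac{\beta_h\nabla_{\lambda_h}\ell_k}{\sqrt{k+1}}\Big).\tag{2}$$

Return $\hat\lambda=\frac1T\sum_{k=1}^T\lambda^k$ and the policy $\hat\pi_a(x)=\hat\lambda_a(x)/\sum_b\hat\lambda_b(x)$.

The mean of $\ell_k$ is $L/(mn)$, and its gradients are
$$\begin{aligned}\nabla_{v_h}\ell_k&=\big(\xi_h/m-\lambda_{h,a}(i)\big)\mathbf e_i+\gamma\lambda_{h^-,a}(i)\,\mathbf e_j,\\ \nabla_{\lambda_h}\ell_k&=\big(\hat r+\gamma v_{h^+}(j)-v_h(i)\big)\mathbf e_{(i,a)}.\end{aligned}\tag{3}$$
Substituting the table into (2) and (3) gives Algorithm 1 (SPD-dMDP) of Chen and Wang in Case I and their Algorithm 2 (SPD-fMDP) in Case II. When $i=j$, the two primal increments are added before projecting, as in the vector form of the updates in their Section 6.

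## 5. Main Results

### 5.1 Discounted and Finite-Horizon MDP

Throughout, $\epsilon>0$ and $\delta\in(0,1)$ are arbitrary. We write the confidence factor as $\ln(e/\delta)$, so that it does not vanish as $\delta\to1$. It is at most $3\ln(1/\delta)$ for $\delta\le1/2$.

**Theorem 2 (PAC Duality Gap).** *In both cases and for every $T\ge1$, with probability at least $1-\delta$,*
$$G(\hat\lambda)\le50\,mnHK\sqrt{\frac{\ln(e/\delta)}T}.$$
*Hence a gap of $\epsilon$ is reached after $\mathcal O\big(\frac{n^3m^2\sigma^4}{(1-\gamma)^4\epsilon^2}\ln\frac e\delta\big)$ samples in Case I and $\mathcal O\big(\frac{n^4m^2H^2\sigma^2}{\epsilon^2}\ln\frac e\delta\big)$ samples in Case II.*

The main theorem is a deterministic consequence of this bound.

**Theorem 3 (PAC Sample Complexity).** *The policy $\hat\pi$ is absolute-$\epsilon$-optimal with probability at least $1-\delta$ whenever*
$$T\ge2500\,\frac{n^4m^2\sigma^2}{(1-\gamma)^6\epsilon^2}\ln\frac e\delta\quad\text{(Case I)},\qquad T\ge2500\,\frac{n^4m^2H^6\sigma^2}{\epsilon^2}\ln\frac e\delta\quad\text{(Case II)}.$$

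If the optimal policy is unique, then $\bar d=\min\{d_a(x):a\ne\pi^*(x)\}$ is positive, and rounding identifies $\pi^*$.

**Theorem 4 (Exact Recovery).** *Suppose that $\pi^*$ is unique. With probability at least $1-\delta$, we have $\operatorname{argmax}_a\hat\lambda_a(x)=\pi^*(x)$ for all $x$, whenever*
$$T>10^4\,\frac{n^4m^2\sigma^2}{(1-\gamma)^4\bar d^2}\ln\frac e\delta\quad\text{(Case I)},\qquad T>10^4\,\frac{n^4m^2H^6\sigma^2}{\bar d^2}\ln\frac e\delta\quad\text{(Case II)}.$$

### 5.2 Summary and Discussions

In the norm determined by the stepsizes, three quantities are all $\mathcal O(HK)$: the squared diameter of $Z$, the range of $\ell_k$ on $Z$, and the mean squared norm of the gradient. The concentration argument uses nothing else.

The usual regret bound pairs $g^k$ with $z^k$ and leaves the random sum $\sum_k\|g^k\|^2/\sqrt{k+1}$. In Case I, $\|g^k\|^2$ can be of order $nK$ when the sampled pair carries a constant fraction of the dual mass. Using this worst-case bound would cost a factor $n$ in Theorem 2 and $n^2$ in Theorem 3, so that route needs a further tail estimate. Pairing $g^k$ with $z^{k+1}$ removes the sum. However large the gradient is, the projection returns $z^{k+1}$ to $Z$, where the sampled Lagrangian is bounded.

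## 6. Technical Proofs

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If $X_1,\dots,X_T$ are martingale differences with $|X_k|\le c$, then $\sum_kX_k\le c\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$.

### 6.1 Preliminary Lemma

Let $(\mathcal F_k)$ be a filtration, and write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$.

**Lemma 1.** *Let $Z$ be a closed convex subset of a Euclidean space, and let*
$$z^{k+1}=\Pi_Z\big(z^k-g^k/\sqrt{k+1}\big),\qquad k\ge1,$$
*where $z^1\in Z$ is $\mathcal F_1$-measurable and $g^k$ is $\mathcal F_{k+1}$-measurable. Suppose that for all $k\ge1$ and $z,z'\in Z$,*
$$\text{(a) }\ \|z-z'\|^2\le C,\qquad\text{(b) }\ |\langle g^k,z-z'\rangle|\le C,\qquad\text{(c) }\ \mathbf E_k\|g^k\|^2\le C.$$
*Then for each fixed $z^*\in Z$ and $T\ge1$, with probability at least $1-\delta$,*
$$\sum_{k=1}^T\mathbf E_k\langle g^k,z^k-z^*\rangle\le5C\sqrt{T\ln(e/\delta)}.$$

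*Proof.* Put $Y_k=\langle g^k,z^{k+1}-z^*\rangle$ and $D_k=\|z^k-z^*\|^2$. The optimality condition for the projection gives
$$Y_k\le\sqrt{k+1}\,\langle z^k-z^{k+1},z^{k+1}-z^*\rangle\le\tfrac12\sqrt{k+1}\,(D_k-D_{k+1}).$$
By (a) we have $0\le D_k\le C$, so summation by parts gives $\sum_{k=1}^TY_k\le\frac12C\sqrt{T+1}\le C\sqrt T$ on every sample path.

By (b), the martingale differences $\mathbf E_kY_k-Y_k$ are bounded by $2C$. Hence, with probability at least $1-\delta$,
$$\sum_{k=1}^T\mathbf E_kY_k\le C\sqrt T+C\sqrt{8T\ln(1/\delta)}.$$

The projection is nonexpansive and fixes $z^k$, so $\|z^k-z^{k+1}\|\le\|g^k\|/\sqrt{k+1}$. By (c),
$$\mathbf E_k\langle g^k,z^k-z^*\rangle=\mathbf E_kY_k+\mathbf E_k\langle g^k,z^k-z^{k+1}\rangle\le\mathbf E_kY_k+\frac C{\sqrt{k+1}}.$$
Summing over $k$ gives at most $C\sqrt T\big(3+\sqrt{8\ln(1/\delta)}\big)\le5C\sqrt{T\ln(e/\delta)}$. ∎

### 6.2 Proofs of Theorems 2, 3, and 4

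**Proof of Theorem 2.** Let $z^k=(v^k,\lambda^k)$, which lies in $Z$ for $k\ge1$, and let $\mathcal F_k$ be generated by the first $k$ samples. For the analysis, run one extra step to define $z^{T+1}$. Use the Euclidean norm and the direction
$$\|(v,\lambda)\|^2=\sum_h\Big(\frac{\|v_h\|_2^2}{\alpha_h}+\frac{\|\lambda_h\|_2^2}{\beta_h}\Big),\qquad g^k=\big(\alpha_h\nabla_{v_h}\ell_k(z^k),\ -\beta_h\nabla_{\lambda_h}\ell_k(z^k)\big)_{h\in[H]}.$$
The set $Z$ is a product, and the norm has a constant weight on each factor. So (2) is the iteration of Lemma 1. Since $\ell_k$ is affine in each argument,
$$\langle g^k,\ z^k-(v,\lambda)\rangle=\ell_k(v^k,\lambda)-\ell_k(v,\lambda^k).\tag{4}$$

In both cases the table gives
$$\beta_hR_h^2=M_h^2/\beta_h=K,\qquad n\le\alpha_h\beta_h\le mn,\qquad n\xi_h\le M_h.$$
On $Z$ we also have $\|\lambda_{h^-}\|_1\le M_h$ and
$$|\hat r+\gamma v_{h^+}(j)-v_h(i)|\le R_h,\tag{5}$$
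because $\hat r+\gamma v_{h^+}(j)$ and $v_h(i)$ both lie in $[0,R_h]$. We now check the hypotheses of Lemma 1 with $C=10HK$.

(a) Each layer contributes at most $nR_h^2/\alpha_h+2M_h^2/\beta_h\le3K$ to $\|z-z'\|^2$.

(b) By (5), each summand of (1) lies in $[-K,2K]$ on $Z$. So (4) has absolute value at most $3HK$ for every $(v,\lambda)\in Z$. Subtracting two instances gives $|\langle g^k,z-z'\rangle|\le6HK$.

(c) Since $(i,a)$ is uniform, each of $\lambda^k_{h,a}(i)$, $\lambda^k_{h^-,a}(i)$ and $\xi_h/m$ has conditional second moment at most $M_h^2/(mn)$. By (3) and (5), each layer contributes at most $9\alpha_hM_h^2/(mn)+\beta_hR_h^2\le10K$ to $\mathbf E_k\|g^k\|^2$.

Take $z^*=(v^*,\lambda^*)$. By (4) and Theorem 1,
$$\mathbf E_k\langle g^k,z^k-z^*\rangle=\frac{L(v^k,\lambda^*)-L(v^*,\lambda^k)}{mn}=\frac{G(\lambda^k)}{mn}.$$
As $G$ is linear, Lemma 1 gives $TG(\hat\lambda)/(mn)\le50HK\sqrt{T\ln(e/\delta)}$ with probability at least $1-\delta$. ∎

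**Proof of Theorem 3.** Define $d(x)=\sum_a\hat\pi_a(x)d_a(x)\ge0$. By convexity $\hat\lambda_h\in\Lambda_h$, so
$$G(\hat\lambda)=\sum_x\Big(\sum_a\hat\lambda_a(x)\Big)d(x)\ge\big(\min_h\xi_h\big)\|d\|_1.$$
The minimum equals $\sigma/\sqrt n$ in Case I and is at least $H^{-2}$ in Case II. On the event of Theorem 2, therefore,
$$\|d\|_1\le50\,mn^2\sigma\sqrt{\frac{\ln(e/\delta)}T}\times\begin{cases}(1-\gamma)^{-2}&\text{in Case I,}\\ H^3&\text{in Case II.}\end{cases}\tag{6}$$
From $d=(I-Q_{\hat\pi})v^*-r_{\hat\pi}$ we get $v^*-v^{\hat\pi}=N_{\hat\pi}d$. The entries of $N_{\hat\pi}$ are expected discounted numbers of visits. They are at most $1/(1-\gamma)$ in Case I, and at most $1$ in Case II, where no layer is visited twice. Hence $\|v^*-v^{\hat\pi}\|_\infty$ is at most $\|d\|_1/(1-\gamma)$ or $\|d\|_1$, respectively. By (6), this is at most $\epsilon$ for the stated $T$. ∎

**Proof of Theorem 4.** For the stated $T$, inequality (6) gives $\|d\|_1<\bar d/2$. Since $d(x)\ge\bar d\,\big(1-\hat\pi_{\pi^*(x)}(x)\big)$, the policy $\hat\pi$ gives the action $\pi^*(x)$ probability greater than $1/2$ at every $x$. ∎
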